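# A short stability proof for low-gain projected PI control of stable nonlinear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lorenzetti and Weiss on PI control with an integrator confined by projection to a compact convex set. As in their work, the equilibria of the multivariable nonlinear plant are assumed uniformly exponentially stable, and its steady-state input-output map, composed with a static compensator, is assumed strongly monotone. For all sufficiently small gains and all feasible constant references, we obtain local exponential stability, and exponential tracking from the whole set of initial states in the original statement. The proof shows that the squared errors of the plant and of the integrator have a sum that contracts over a time window of fixed length. It uses Gronwall's inequality and the nonexpansiveness of the projection, and needs neither singular perturbation theory nor a converse Lyapunov theorem. Locally Lipschitz data suffice.

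## 1 Introduction

Integral action is the standard means of making the output of a plant track a constant reference. When the plant is already stable, one expects a slow integrator of the correct sign to achieve this without destroying stability. For linear plants this is made precise in Davison (1976) and Morari (1985). For nonlinear plants, Desoer and Lin (1985) express the sign condition as monotonicity of the steady-state input-output map, and Simpson-Porco (2020) relaxes it to a contraction property. Both of these papers rely on singular perturbation (SP) methods.

Input constraints bring the additional problem of *windup*, surveyed in Tarbouriech and Turner (2009). One remedy is to prevent the integrator state from leaving a prescribed set. For scalar inputs this gives the saturating integrator studied in Weiss and Natarajan (2016) and Lorenzetti and Weiss (2023). A multivariable version, based on projected dynamical systems (PDS), is analysed in Lorenzetti and Weiss (2022), cited below as [LW]. Under a uniform exponential stability assumption and a strong monotonicity assumption, the main theorem of [LW] gives local exponential stability for small gains and feasible constant references. It also shows that the region of attraction contains an explicit tube around the plant equilibria.

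The proof in [LW] splits the closed loop into a reduced model and a boundary-layer system. It obtains a Lyapunov function for the latter from a parameter-dependent converse theorem (Khalil, 2002, Lemma 9.8). It then extends Theorem 4.2 of Lorenzetti and Weiss (2023) to several inputs, and refers to the proof of Theorem 4.3 of that paper for the conclusion.

Our aim is to replace this chain of results with a direct estimate. Let $a$ be the distance from the plant state to the equilibrium determined by the current integrator state, and let $b$ be the distance from the integrator state to its target. Fix a time $T$ in which the plant halves $a$ when its input is held constant. Over this time, an integrator of gain $k$ removes a fraction of order $k$ from $b^2$. Its motion also disturbs the plant, but this costs only a term of order $k^2$ in the bound for $a^2$. This is why $a^2+b^2$ contracts for small $k$. The estimate holds on the entire tube, so local stability and the region of attraction come from the same calculation. Beyond elementary facts about differential equations and convex sets, we quote only the existence and uniqueness theorem for a PDS with a Lipschitz vector field.

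The ingredients have precedents. Comparing a slowly driven plant with one whose input is frozen is classical, and is the approach of Weiss and Natarajan (2016) for a scalar input and pure integral action. Requiring a function to decrease only at sampling times is the idea of Aeyels and Peuteman (1998); see also Peuteman and Aeyels (2002). The function $b^2$ is the one used for the reduced model in [LW]. For a discrete-time projected integrator, Simpson-Porco (2021) makes a similar comparison of first and second order terms, using a converse Lyapunov function for the plant. Carnevale et al. (2026) work directly with the two distances, for discrete-time systems on an invariant domain whose fast part contracts at every step. Projected integral control under a passivity assumption is treated in Vanspranghe et al. (2025). Our contribution is to obtain the full theorem of [LW] from one estimate on one time window.

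Sect. 2 collects the facts on PDS that we need, and Sect. 3 describes the closed loop. The assumptions and the theorem are in Sect. 4, and Sect. 5 uses a linear example to explain the form of the argument. The theorem is proved in Appendix A.

## 2 Background on PDS theory

For this material see Nagurney and Zhang (1995, Ch. 2) and Cojocaru and Jonker (2004).

**Notation.** All norms are Euclidean. Let $X\subset\mathbb R^q$ be nonempty, closed and convex. We write $P_X(z)$ for the point of $X$ nearest to $z$, and $d(z,X)=\|z-P_X(z)\|$. The map $P_X$ is nonexpansive, i.e., Lipschitz with constant $1$.

**Definition 2.1.** For $z\in X$ and $v\in\mathbb R^q$, let
$$\Pi_X(z,v)=\lim_{h\to0^+}\frac{P_X(z+hv)-z}{h}.$$
(The limit exists, and is the projection of $v$ onto the tangent cone of $X$ at $z$.) For $z\notin X$ we adopt the convention of [LW],
$$\Pi_X(z,v)=\frac{P_X(z)-z}{\|P_X(z)-z\|}.\tag{2.1}$$

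**Lemma 2.2.** *For $z,z'\in X$ and $v\in\mathbb R^q$,*
$$\|\Pi_X(z,v)\|\le\|v\|,\qquad \langle\Pi_X(z,v),z-z'\rangle\le\langle v,z-z'\rangle.\tag{2.2}$$

*Proof.* Nonexpansiveness gives $\|P_X(z+hv)-z'\|\le\|z+hv-z'\|$. For the first inequality, take $z'=z$ and divide by $h$. For the second, square, subtract $\|z-z'\|^2$ and divide by $2h$. In both cases let $h\to0^+$. ∎

By a *solution* of a differential equation we mean a locally absolutely continuous function that satisfies it almost everywhere.

**Theorem 2.3** (Cojocaru and Jonker, 2004). *If $F:X\to\mathbb R^q$ is Lipschitz and $z_0\in X$, then $\dot z=\Pi_X(z,F(z))$ has exactly one solution $z:[0,\infty)\to X$ with $z(0)=z_0$.*

## 3 Problem formulation

The plant is
$$\dot x=f_0(x,v),\qquad y=g(x),\tag{3.1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^p$, and $v$ lies in an open set $\mathcal V\subset\mathbb R^m$. It is driven through a static compensator $\mathcal N:\mathcal U\to\mathcal V$, with $\mathcal U\subset\mathbb R^p$ open. We assume that $f_0$, $g$ and $\mathcal N$ are locally Lipschitz, and we put $f(x,u)=f_0(x,\mathcal N(u))$.

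Fix a nonempty compact convex set $U\subset\mathcal U$ and a number $\tau_p\ge0$. For a gain $k>0$ and a constant reference $r\in\mathbb R^p$, the closed loop is
$$\dot x=f\big(x,\,u_I+\tau_pk(r-y)\big),\qquad \dot u_I=\Pi_U\big(u_I,\,k(r-y)\big),\qquad y=g(x).\tag{3.2}$$
Its state is $z=(x,u_I)\in\mathbb R^n\times\mathcal U$, with initial value $z_0=(x_0,u_0)$. The equations are defined on
$$\mathcal D_r=\{(x,u_I)\in\mathbb R^n\times\mathcal U\mid u_I+\tau_pk(r-g(x))\in\mathcal U\}.$$
The control objective is $y(t)\to r$. We will need well-posedness only for globally Lipschitz data.

**Proposition 3.1.** *Consider (3.2) with any globally Lipschitz maps $f:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^p$. Then each initial state gives a unique solution on $[0,\infty)$. With $t_0=d(u_0,U)$, we have $\|\dot u_I(t)\|=1$ for $t<t_0$, and $u_I(t)\in U$ for $t\ge t_0$.*

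*Proof.* Outside $U$, the field (2.1) is the locally Lipschitz unit vector field $-\nabla d(\cdot,U)$. Along any solution, $d(u_I,U)$ therefore has slope $-1$ whenever it is positive. Hence $u_I$ cannot leave $U$, and from $u_0\notin U$ it follows the segment to $P_U(u_0)$, arriving at time $t_0$. Meanwhile $x$ solves a Lipschitz differential equation. From time $t_0$ on, apply Theorem 2.3 with $X=\mathbb R^n\times U$. ∎

## 4 Closed-loop stability analysis

We work under the two assumptions of [LW], with less regularity.

> **Assumption 1.** There are a locally Lipschitz map $\Xi:\mathcal V\to\mathbb R^n$ and constants $\varepsilon_0>0$, $\lambda>0$, $\rho\ge1$ with the following property. For each constant input $v\in\mathcal V$ we have $f_0(\Xi(v),v)=0$, and every solution of (3.1) with $\|x(0)-\Xi(v)\|\le\varepsilon_0$ satisfies
> $$\|x(t)-\Xi(v)\|\le\rho e^{-\lambda t}\|x(0)-\Xi(v)\|\qquad\forall\,t\ge0.\tag{4.1}$$

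**Notation.** We write $\xi=\Xi\circ\mathcal N$. Thus $g\circ\xi$ is the steady-state input-output map of the compensated plant, denoted by $G\circ\mathcal N$ in [LW].

> **Assumption 2.** For some $\mu>0$,
> $$\langle g(\xi(u_1))-g(\xi(u_2)),\,u_1-u_2\rangle\ge\mu\|u_1-u_2\|^2\qquad\forall\,u_1,u_2\in\mathcal U.\tag{4.2}$$

The set of feasible references is $Y=g(\xi(U))$. By (4.2), each $r\in Y$ equals $g(\xi(u_r))$ for exactly one $u_r\in U$. With $x_r=\xi(u_r)$, the point $z_r=(x_r,u_r)$ is an equilibrium of (3.2). The tube mentioned in Sect. 1 is
$$\Omega=\{(x,u)\mid u\in U,\ \|x-\xi(u)\|\le\varepsilon_0\}.$$

**Theorem 4.1.** *In the setting of Sect. 3, let Assumptions 1 and 2 hold. Then there are $\kappa,\eta,M>0$ such that the following is true for all $k\in(0,\kappa]$ and all $r\in Y$. If*
$$z_0\in\Omega\qquad\text{or}\qquad\|z_0-z_r\|\le\eta,$$
*then (3.2) has a unique solution $z:[0,\infty)\to\mathcal D_r$ with $z(0)=z_0$, and*
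$$\|z(t)-z_r\|+\|y(t)-r\|\le Me^{-\mu kt/4}\,\|z_0-z_r\|\qquad\forall\,t\ge0.\tag{4.3}$$
*In particular, $z_r$ is locally exponentially stable in the state space $\mathbb R^n\times\mathcal U$. From every initial state in $\Omega$, we have $x(t)\to x_r$, $u_I(t)\to u_r$ and $y(t)\to r$ exponentially.*

Appendix A contains the proof.

**Remark 4.2.** The main theorem of [LW] (Theorem 4.7 in the arXiv version) consists of the last two assertions, for $f_0,\mathcal N\in C^2$ and $g,\Xi\in C^1$. As in that theorem, the radius of $\Omega$ is the full $\varepsilon_0$ of Assumption 1, and one $\kappa$ serves all $r\in Y$. This includes references with $u_r\in\partial U$, for which local stability also concerns initial states with $u_0\notin U$.

**Remark 4.3.** The estimate (4.3) gives a decay rate proportional to $k$, with $M$ and $\eta$ independent of $k$ and $r$. The conditions on $k$ are the explicit inequalities (A.1) and (A.5). They involve a Gronwall factor, so they are likely to be conservative as a tuning rule.

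## 5 A linear example

This example, which is not needed for the proof, explains two of its features. Take $\mathcal U=\mathcal V=\mathbb R^2$, $\mathcal N=I$, $U=[-1,1]^2$, $\tau_p=0$, $r=0$, and
$$\dot x=A(x-v),\qquad y=Sx,\qquad A=\begin{bmatrix}-1&4\\0&-1\end{bmatrix},\qquad S=\begin{bmatrix}1&-2\\2&1\end{bmatrix}.$$
Then $\xi(u)=u$ and $z_r=0$. We have $\|e^{At}\|\le(1+4t)e^{-t}\le8e^{-t/2}$ and $\langle Su,u\rangle=\|u\|^2$. So both assumptions hold, and we may take $\varepsilon_0=\sqrt2$. The two errors are $a=\|x-u_I\|$ and $b=\|u_I\|$.

*The role of the time window.* The state $x_0=(1,1)$, $u_0=0$ lies on the boundary of $\Omega$. There
$$\tfrac{d}{dt}a^2=2\langle x_0,Ax_0+kSx_0\rangle=4(1+k),\qquad \tfrac{d}{dt}b^2=0.$$
For every gain, the trajectory leaves $\Omega$ and $a^2+b^2$ initially grows. The proof accordingly asks for a return to $\Omega$, and for a decrease of $a^2+b^2$, only at the end of the window.

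*The role of Lemma 2.2.* At $x_0=u_0=(1,\frac34)$ the plant is at steady state, but $r-y=(\frac12,-\frac{11}4)$ points out of $U$. Thus strong monotonicity does not keep the projection inactive. What (2.2) guarantees is that projecting cannot increase the derivative of $b^2$.

## 6 Conclusions

For a plant with uniformly exponentially stable equilibria and a strongly monotone compensated steady-state map, the low-gain theorem of [LW] follows from a contraction estimate over one fixed time window. The estimate also gives the uniform bound (4.3) for feasible constant references, and it requires only locally Lipschitz data.

## Appendix A. Proof of Theorem 4.1

We first make the data globally Lipschitz. Let $B\subset\mathbb R^n$ be the closed ball about $0$ of radius $R=\max_U\|\xi\|+2\rho\varepsilon_0$. Choose $\delta>0$ so that the compact convex set $K=\{u\mid d(u,U)\le2\delta\}$ lies in $\mathcal U$. Replace $f(x,u)$ by $f(P_B(x),P_K(u))$, and $g(x)$ by $g(P_B(x))$. The new maps are bounded and globally Lipschitz, so Proposition 3.1 applies. For constant inputs $u\in U$, (4.1) and (4.2) remain valid, since they involve only states in $B$. Assume that
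$$k\le1,\qquad 2\tau_pk\max_B\|g\|\le\delta.\tag{A.1}$$
As $r\in g(B)$, the open set
$$\mathcal O=\{(x,u_I)\mid \|x\|<R,\ d(u_I,U)<\delta\}$$
then lies in $\mathcal D_r$, and the replacement does not change (3.2) on $\mathcal O$. A solution of the new system that stays in $\mathcal O$ thus solves the original system. It is also the only solution from its initial state, since any other would agree with it up to a first exit from $\mathcal O$, and so could not exit. It therefore suffices to prove, for the new system, that (4.3) holds and that $z$ stays in $\mathcal O$.

Let $L\ge1$ be a Lipschitz constant for $g$, for $\xi$ on $U$, and for $f$ in each argument. Define $T>0$ by $\rho e^{-\lambda T}=\frac12$. When $u_I\in U$, put
$$a=\|x-\xi(u_I)\|,\qquad b=\|u_I-u_r\|,\qquad w=\sqrt{a^2+b^2}.$$
Since $\|\xi(u_I)-x_r\|\le Lb$, each of $w$ and $\|z-z_r\|$ is at most $1+L$ times the other. The values at $t=0$ are denoted by $a_0,b_0,w_0$. No constant below depends on $k$, $r$ or $z_0$. In Steps 1–3 we assume $z_0\in\Omega$, so that $u_I(t)\in U$ for all $t\geq 0$.

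*Step 1: The integrator.* Write
$$r-y=\big[g(\xi(u_r))-g(\xi(u_I))\big]+\big[g(\xi(u_I))-g(x)\big].$$
By (2.2), (4.2) and $2Lab\le\mu b^2+L^2a^2/\mu$, we have almost everywhere
$$\frac{d}{dt}b^2\le2k\langle r-y,\,u_I-u_r\rangle\le-2k\mu b^2+2kLab\le-k\mu b^2+\frac{kL^2}{\mu}a^2.\tag{A.2}$$

*Step 2: The plant.* Let $\bar x$ solve $\dot{\bar x}=f(\bar x,u_0)$ with $\bar x(0)=x_0$. By (4.1), $\|\bar x(t)-\xi(u_0)\|\le\rho e^{-\lambda t}a_0$. Put $D=\|x-\bar x\|+\|u_I-u_0\|$. Passing from $x$ to $x_r$ through $\bar x$ and $\xi(u_0)$ gives
$$\|r-y\|\le L\|x-x_r\|\le L(D+\rho a_0+Lb_0).$$
Moreover $\|\dot x-\dot{\bar x}\|\le LD+L\tau_pk\|r-y\|$, and $\|\dot u_I\|\le k\|r-y\|$ by (2.2). Since $D(0)=0$ and $k\le1$, it follows that
$$D(t)\le c_1\int_0^t\big(D(s)+kw_0\big)\,ds,\qquad c_1=L+L(1+L\tau_p)(\rho+L).$$
Gronwall's inequality yields $D(t)\le e^{c_1t}kw_0$. Finally $a\le\|\bar x-\xi(u_0)\|+LD$, so with $c_2=Le^{c_1T}$,
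$$a(t)\le\rho e^{-\lambda t}a_0+c_2kw_0\qquad\forall\,t\in[0,T].\tag{A.3}$$

*Step 3: The closed loop.* For $t\in[0,T]$, squaring (A.3) and integrating (A.2) give
$$a(t)^2\le2\rho^2e^{-2\lambda t}a_0^2+2c_2^2k^2w_0^2,\qquad b(t)^2\le e^{-\mu kt}b_0^2+\frac{kL^2T}{\mu}\max_{[0,T]}a^2.$$
Insert the first bound into the second and add the two. With $c_3=2(\rho^2+c_2^2)(1+L^2T/\mu)$, we get
$$w(t)^2\le\big(2\rho^2e^{-2\lambda t}+c_3k\big)a_0^2+e^{-\mu kt}b_0^2+c_3k^2w_0^2.\tag{A.4}$$
Choose $\kappa>0$ so that every $k\in(0,\kappa]$ satisfies (A.1) and
$$c_2k(\varepsilon_0+\operatorname{diam}U)\le\frac{\varepsilon_0}{2},\qquad \frac12+c_3k\le e^{-\mu kT},\qquad e^{-\mu kT}+c_3k^2\le e^{-\mu kT/2}.\tag{A.5}$$
The last condition holds for small $k$ because $e^{-\mu kT/2}-e^{-\mu kT}=\mu kT/2+O(k^2)$.

Since $w_0\le\varepsilon_0+\operatorname{diam}U$, the first condition and (A.3) give $a<2\rho\varepsilon_0$ on $[0,T]$, and $a(T)\le\varepsilon_0$. Hence $z$ stays in $\mathcal O$ on $[0,T]$, and $z(T)\in\Omega$. By (A.4), $w^2\le3c_3w_0^2$ on $[0,T]$. At $t=T$ we have $2\rho^2e^{-2\lambda T}=\frac12$, so (A.4) and the other two conditions give
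$$w(T)^2\le\big(e^{-\mu kT}+c_3k^2\big)w_0^2\le e^{-\mu kT/2}w_0^2.$$

As $z(T)\in\Omega$, the argument repeats on every interval $[jT,(j+1)T]$. Thus $z$ never leaves $\mathcal O$, and $w^2\le3c_3e^{-\mu kjT/2}w_0^2$ on that interval. With $M_0=(1+L)^2\sqrt{3c_3}\,e^{\mu T/4}$, this yields
$$\|z(t)-z_r\|\le M_0e^{-\mu kt/4}\|z_0-z_r\|\qquad\forall\,t\ge0.\tag{A.6}$$

*Step 4: Initial states near $z_r$.* Let $c_4=2+\sup\|f\|$, and choose $\eta\in(0,1]$ with $(1+L)c_4\eta<\min\{\varepsilon_0,\delta\}$. Suppose that $\|z_0-z_r\|\le\eta$. By Proposition 3.1, $u_I$ lies in $U$ from the time $t_0=d(u_0,U)\le\|z_0-z_r\|$ on, and before that time $\|\dot z\|\le1+\sup\|f\|$. Therefore
$$\|z(t)-z_r\|\le c_4\|z_0-z_r\|\qquad\forall\,t\in[0,t_0].$$
By the choice of $\eta$, $z$ stays in $\mathcal O$ on $[0,t_0]$, and $z(t_0)\in\Omega$. Step 3 now applies from time $t_0$. Hence $z$ never leaves $\mathcal O$ and, since $kt_0\le1$, (A.6) holds with $c_4e^{\mu/4}M_0$ in place of $M_0$.

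In both cases $\|y-r\|\le L\|z-z_r\|$, so (4.3) holds with $M=(1+L)c_4e^{\mu/4}M_0$. ∎

## References

D. Aeyels and J. Peuteman. "A new asymptotic stability criterion for nonlinear time-variant differential equations," *IEEE Trans. Automatic Control*, vol. 43, pp. 968–971, 1998.

G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano and R. Carli. "Timescale separation through the lens of operator theory," arXiv:2608.02443, 2026.

M.-G. Cojocaru and L. B. Jonker. "Existence of solutions to projected differential equations in Hilbert spaces," *Proc. Amer. Math. Soc.*, vol. 132, pp. 183–193, 2004.

E. J. Davison. "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Trans. Automatic Control*, vol. 21, pp. 35–47, 1976.

C. Desoer and C.-A. Lin. "Tracking and disturbance rejection of MIMO nonlinear systems with PI controller," *IEEE Trans. Automatic Control*, vol. 30, pp. 861–867, 1985.

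H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice-Hall, 2002.

[LW] P. Lorenzetti and G. Weiss. "PI control of stable nonlinear plants using projected dynamical systems," arXiv:2207.08771, 2022.

P. Lorenzetti and G. Weiss. "Saturating PI control of stable nonlinear systems using singular perturbations," *IEEE Trans. Automatic Control*, vol. 68, pp. 867–882, 2023.

M. Morari. "Robust stability of systems with integral control," *IEEE Trans. Automatic Control*, vol. 30, pp. 574–577, 1985.

A. Nagurney and D. Zhang. *Projected Dynamical Systems and Variational Inequalities with Applications*. Springer, 1995.

J. Peuteman and D. Aeyels. "Exponential stability of nonlinear time-varying differential equations and partial averaging," *Math. Control Signals Systems*, vol. 15, pp. 42–70, 2002.

J. W. Simpson-Porco. "Analysis and synthesis of low-gain integral controllers for nonlinear systems," arXiv:2003.01348, 2020.

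J. W. Simpson-Porco. "Low-gain stability of projected integral control for input-constrained discrete-time nonlinear systems," arXiv:2103.06836, 2021.

S. Tarbouriech and M. Turner. "Anti-windup design: an overview of some recent advances and open problems," *IET Control Theory & Appl.*, vol. 3, pp. 1–19, 2009.

N. Vanspranghe, P. Lorenzetti, L. Paunonen and G. Weiss. "Projected integral control of impedance passive nonlinear systems," arXiv:2506.14267, 2025.

G. Weiss and V. Natarajan. "Stability of the integral control of stable nonlinear systems," arXiv:1610.04868, 2016.
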